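\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Hil}{\mathbb{H}}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}_N}
\newcommand{\convp}{\stackrel{P}{\to}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lemm}[Theo]{Lemma}
\newtheorem{Coro}[Theo]{Corollary}
\theoremstyle{definition}
\newtheorem{Defi}[Theo]{Definition}
\newtheorem{Nota}{Remark}[Theo]

\title{On Perfect Classification and Clustering\\ for Log-Concave Processes}
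\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cuesta-Albertos and Dutta proved a limit theorem for scaled Mahalanobis distances of Gaussian processes and deduced perfect clustering under a trace condition and an eigenvalue gap condition. We give the necessary and sufficient form of their theorem for all log-concave processes. We then construct one clustering procedure whose only input is the unlabelled sample. On an identifiable mixture of log-concave processes, its proportion of errors tends to zero if and only if the components are mutually singular. This covers every finite mixture of mutually singular Gaussian processes, including those which differ only in location. With probability tending to one, the procedure makes no error at all if the trace condition holds, whatever the eigenvalues are. The same is true if some unknown polynomial statistic converges to different limits under different components at a polynomial rate. No slower rate is sufficient.
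\end{abstract}

\section{Introduction}

Let $\Z$ be a random element of $\Hil=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$. A probability $\nu$ on $\Rea^d$ is log-concave if $\nu(tA+(1-t)B)\ge\nu(A)^t\nu(B)^{1-t}$ for all compact $A,B$ and $0<t<1$. We call $\Z$, and its distribution, {\it log-concave} if every vector $(\langle\Z,v_1\rangle,\ldots,\langle\Z,v_d\rangle)$ has a log-concave distribution. Examples are Gaussian processes (GPs), random series with independent uniform, exponential or Laplace coefficients, and any of these conditioned to lie in a convex set. The principal component scores of such a process need not be independent.

Our starting point is Theorem 2.1 of \citet{CD16}. It gives sufficient conditions for a scaled Mahalanobis distance, computed on $d$-dimensional projections of a GP, to have a constant limit as $d\to\infty$. Different limits allow perfect classification. Theorem 3.3 of the same paper is an empirical version, which places every curve of a growing sample in the right cluster; see also \citet{CD23}. This clustering result has four restrictions.
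\begin{itemize}
\item The components are Gaussian. The extension outlined in that paper needs independent, identically distributed standardised scores.
\item Two normalised traces must have different limits. This excludes differences in location only, and many other mutually singular pairs.
\item The eigenvalues of the pooled covariance must be simple, with gaps that do not shrink too fast. Geometric decay is excluded.
\item The proposed estimate of the number of clusters is guaranteed only for at most three clusters.
\end{itemize}
We remove all four. It helps to distinguish two goals: a {\it proportion} of errors which tends to zero, and {\it no error} with probability tending to one. Our main result, Theorem~\ref{Main}, shows that one procedure attains the first goal on every identifiable log-concave mixture on which it can be attained. The same procedure attains the second goal under the trace condition alone, and also whenever a limit theorem holds at a polynomial rate for some polynomial statistic. Theorem~\ref{Lower} shows that this rate cannot be relaxed. In particular, mutual singularity is not enough for the second goal, even for GPs.

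By the theorem of \citet{Feldman} and \citet{Hajek}, two Gaussian distributions are equivalent or mutually singular. Perfect classification of functional data was studied by \citet{DH12} and \citet{DMY17}, and \citet{BCT18} connected it with this dichotomy. For clustering, \citet{DHP19} obtain asymptotically perfect results in some problems with two populations whose means differ.

More is known in $\Rea^d$ when the number of clusters is given. \citet{CZ21}, \citet{DDW21} and \citet{HG25} obtain optimal error rates for mixtures with separated means and unknown covariances. Log-concave mixtures are studied by \citet{KSV08} and \citet{BX26}. The work closest to Section~\ref{Sup} is that of \citet{BK20}; see also \citet{DHKK20}. They approximately cluster a known number of equally weighted components that are separated in mean, in spectrum or in relative Frobenius norm, using anti-concentration and variance bounds for quadratic forms. The proof of Theorem~\ref{HF} uses the same kinds of separation and the same two properties. These papers do not treat a fixed mixture on $\Hil$, where the informative subspace and the speed of separation are unknown.

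We import two facts from convex geometry: the dilation inequality of \citet{NSV03}, in the form given by \citet{Fra09}, and the variance bound of \citet{Let26}. Section~\ref{Known} deals with known distributions and Section~\ref{Unknown} with unknown ones. The imported results and all proofs are in the Appendix.

We fix an orthonormal basis $\{e_j\}$ of $\Hil$. The symbol $\|\cdot\|$ denotes the norm of $\Hil$ or $\Rea^d$, or the operator norm, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. A population $\Prob_h$ has expectation $\Esp_h$, mean $\mu_h$ and covariance operator $\Sigma_h$. The covariance operators of the populations are assumed to be injective. A {\it polynomial of degree at most $k$} on $\Hil$ is a polynomial of degree at most $k$ in finitely many inner products $\langle z,v\rangle$, to which a multiple of $\|z\|^2$ may be added if $k\ge2$.

\section{Transformations with Known Distributions}\label{Known}

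Let $V_d$ be a $d$-dimensional subspace of $\Hil$. We write $u_d$ for the coordinates of the projection of $u$ on $V_d$ in an orthonormal basis. Let $\mu$ be the mean of $\Z$ and $\Sigma_d$ the covariance matrix of its projection. For a positive definite $d\times d$ matrix $A_d$, put
\[
D_d^{A_d}(u,v)=\frac1d\,\|A_d^{-1/2}(u-v)_d\|^2,\qquad S_d=A_d^{-1/2}\Sigma_dA_d^{-1/2},
\]
and let $\|\alpha_d\|_\infty$ be the largest eigenvalue of $S_d$.

\begin{Theo}\label{Limit}
Let $\Z$ be log-concave, let $b\in\Hil$, and put $M_d=D_d^{A_d}(\mu,b)+\tr(S_d)/d$.
\begin{itemize}
\item[(a)] For finite $L$, $D_d^{A_d}(\Z,b)\convp L$ if and only if $M_d\to L$ and $\|\alpha_d\|_\infty/d\to0$.
\item[(b)] $D_d^{A_d}(\Z,b)\convp\infty$ if and only if $M_d\to\infty$.
\end{itemize}
\end{Theo}

\begin{Nota}
Theorem 2.1 of \citet{CD16} is the `if' part for GPs. It also assumes that the two terms of $M_d$ converge separately, and that $\|\alpha_d\|_\infty/d\to0$ in case (b).
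\end{Nota}

\subsection{Application I: Supervised Classification}\label{Sup}

The Mahalanobis distance is one polynomial among many, and we allow all of them.

\begin{Defi}
Two distributions on $\Hil$ are {\it separated} if there are polynomials $q_m$ of bounded degree such that $q_m\to0$ in probability under one of them and $|q_m|\to\infty$ in probability under the other.
\end{Defi}

In this case, the classifier which checks whether $|q_m|\le1$ has error probabilities tending to zero, so the two distributions are mutually singular. They are separated, in particular, if polynomials $q_m$ of bounded degree converge in probability to different constants $L_1$ and $L_2$ under them: take $t_m(q_m-L_1)$, with $t_m\to\infty$ slowly.

For two populations, let $W_d=\Sigma_{1d}+\Sigma_{2d}$ and
\[
B_d=W_d^{-1/2}(\Sigma_{2d}-\Sigma_{1d})W_d^{-1/2},\quad g_d=W_d^{-1/2}(\mu_2-\mu_1)_d,\quad \Delta_d^2=\|B_d\|_{HS}^2+\|g_d\|^2 .
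\]
If $\Delta_d>0$, we set $x=W_d^{-1/2}\big(z-(\mu_1+\mu_2)/2\big)_d$ and define
\[
T_d(z)=\Delta_d^{-2}\Big(x^TB_dx+g_d^Tx-\tfrac12\tr(B_d)-\tfrac14g_d^TB_dg_d\Big).
\]

\begin{Theo}\label{HF}
Let $\Prob_1$ and $\Prob_2$ be log-concave.
\begin{itemize}
\item[(a)] $\Esp_1T_d=-1/2$, $\Esp_2T_d=1/2$, and $\Var T_d\le12/\Delta_d^2$ under both distributions.
\item[(b)] If the Gaussian distributions $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ are mutually singular, then $\Prob_1$ and $\Prob_2$ are separated by polynomials of degree at most two.
\end{itemize}
\end{Theo}

Thus two GPs are separated exactly when they are mutually singular. Means and covariances which allow perfect classification of GPs also allow it for all log-concave processes.

\subsection{Application II: Unsupervised Classification}

From now on, $\Prob_{\Z}=\sum_{h=1}^J\pi_h\Prob_h$, where $J\ge1$, the weights are positive and the components are log-concave. The unobserved label of $\Z$ is $Y\in\{1,\ldots,J\}$.

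\begin{Defi}
The mixture is {\it identifiable} if, up to the order of the terms, $\Prob_{\Z}$ has no other representation as a mixture of at most $J$ log-concave distributions.
\end{Defi}

Some condition of this kind is needed. A Gaussian distribution is a mixture with one component. It is also the mixture of its conditional distributions on two complementary half-spaces, which are log-concave and mutually singular. No procedure can be right for both descriptions. The next result, which is in the spirit of the zero--one laws of \citet{Bor74}, shows that separation rules out this ambiguity.

\begin{Prop}\label{Ident}
A mixture of pairwise separated log-concave distributions is identifiable.
\end{Prop}

\section{Transformations Estimated from the Data}\label{Unknown}

We observe a random sample $\Z_1,\ldots,\Z_N$ from $\Prob_{\Z}$. The labels $Y_i$, the number $J$, the weights and the components are unknown. For an estimated partition of the sample, let $\Err$ be the smallest proportion of curves whose removal makes it coincide with the true partition.

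The procedure has two steps. The first looks for the fewest groups which appear log-concave. Choosing the simplest mixture compatible with the data is a familiar principle \citep{Don88}, and so is modelling a cluster by log-concavity \citep{Wal02}. The second step is a form of self-training with polynomials that are nearly two-valued. For linear functions, such a criterion appears in \citet{DDW21}.

\medskip
\noindent{\bf Step 1.} Fix continuous functions $f_1,f_2,\ldots$ from $\Hil$ to $[0,1]$ such that, for probabilities $\nu_m$ and $\nu$, the convergence $\int f_t\,d\nu_m\to\int f_t\,d\nu$ for all $t$ implies weak convergence of the first $d$ coordinates for all $d$. (For each $d$, use a countable dense family of compactly supported continuous functions from $\Rea^d$ to $[0,1]$.) Put $\rho(\nu,\nu')=\sum_t2^{-t}|\int f_t\,d(\nu-\nu')|$. Let $\calL$ be the set of all log-concave distributions on $\Hil$, degenerate ones included. Call a partition of the sample {\it admissible} if the empirical distribution $\nu$ of each group satisfies $\rho(\nu,\calL)\le N^{-1/4}$. The partition into singletons is admissible. Choose an admissible partition with the fewest groups, and call their number $\hat J$.

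\medskip
For the second step, consider a block of $n$ curves $\X_1,\ldots,\X_n$. Let $\kappa_n=2+\lfloor\log\log n\rfloor$ and $m_k=\lfloor n^{1/(4k)}\rfloor$. The first $m_2$ curves are the {\it anchors}, and the others are the {\it fitting curves}. For $2\le k\le\kappa_n$, let $\calQ_k$ be the linear space spanned by $\|z\|^2$ and by the polynomials of degree at most $k$ in
\[
\langle z,e_j\rangle,\quad\langle z,\X_j\rangle,\qquad 1\le j\le m_k .
\]
Put $\eps_k=16^{-k}/3$.

\begin{Defi}
A {\it certificate of order} $r\le\kappa_n$ consists of a degree $k$ and functions $q_{ab}\in\calQ_k$, $1\le a\ne b\le r$, with $q_{ab}+q_{ba}=1$ and the following property. If $Q_a=\max_{b\ne a}|q_{ab}|$ (with $Q_1=0$ when $r=1$), then the sets $\{Q_a\le\eps_k\}$ cover the fitting curves, and each contains at least $n^{3/4}$ of them.

The certificate {\it fits} the labels $y_i$ if $Q_{y_i}(\X_i)\le\eps_k$ for every fitting curve. Its {\it rule} $\Psi$ equals $a$ on $\{Q_a\le1/3\}$, and equals $1$ outside these disjoint sets.
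\end{Defi}

\noindent{\bf Step 2.} Let $n_0=\lceil\sqrt{\log N}\,\rceil$. Cut the sample into consecutive blocks $\calB_0,\ldots,\calB_s$, where $\calB_t$ has $n_t=2^tn_0$ curves, except that $\calB_s$ may be shorter. Let $r$ be the largest order of a certificate on $\calB_0$, and let $\Psi_0$ be the rule of such a certificate. For $t=1,\ldots,s$, label $\calB_t$ with $\Psi_{t-1}$. If $t<s$, let $\Psi_t$ be the rule of a certificate of order $r$ on $\calB_t$ which fits these labels. Finally, label $\calB_0$ with $\Psi_1$. The step fails if a required certificate does not exist, or if $N$ is too small for these instructions to make sense.

\medskip
\noindent{\bf Output.} If Step 2 does not fail and $r=\hat J$, return its partition. Otherwise return that of Step 1. All choices follow fixed measurable conventions, and the choice on $\calB_t$, $t\ge1$, depends only on that block and its labels.

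\subsection{Consistency of Clustering}

Let $\mu$ and $\Sigma$ now be the mean and covariance of the mixture. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenfunctions $\phi_j$. Ties are allowed. We consider two alternative conditions on a pair $h\ne l$.

\begin{itemize}
\item[\it B.1] There are $\gamma>0$, real numbers $L_h\ne L_l$, and polynomials $p_d$ on $\Rea^d$ of bounded degree, such that $q_d(z)=p_d(\langle z,v_{d1}\rangle,\ldots,\langle z,v_{dd}\rangle)$ satisfies
\begin{equation}\label{Rate}
\Prob_i[\,|q_d-L_i|>\eps\,]=O(d^{-\gamma})\quad\text{for } i=h,l\text{ and every }\eps>0 .
\end{equation}
Here either $v_{dj}=e_j$, or the $v_{dj}$ are arbitrary unit vectors and the coefficients of $p_d$ are $O(d^A)$, uniformly, for some $A\ge0$.
\item[\it B.2] The limits $L_i=\lim_d d^{-1}\sum_{j\le d}\langle\Sigma_i\phi_j,\phi_j\rangle/\lambda_j$ exist for $i=h,l$, and $L_h\ne L_l$.
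\end{itemize}
None of the objects in these conditions is supplied to the procedure.

\begin{Theo}\label{Main}
Let $\Prob_{\Z}$ be a finite mixture of log-concave distributions, and let $N\to\infty$.
\begin{itemize}
\item[(a)] If the mixture is identifiable and its components are mutually singular, then $\Prob[\hat J=J]\to1$ and $\Err\convp0$.
\item[(b)] If two components are not mutually singular, there is $c>0$ such that $\Prob[\Err\le c]\to0$ for every clustering procedure.
\item[(c)] If each pair of components satisfies B.1 or B.2, then $\Prob[\Err=0]\to1$. In this case Step 2 alone returns the true partition with probability tending to one.
\end{itemize}
\end{Theo}

Theorem~\ref{HF} and Proposition~\ref{Ident} immediately give the following consequence.

\begin{Coro}\label{Gauss}
The conclusion of (a) holds whenever the distributions $N(\mu_h,\Sigma_h)$ are mutually singular. For a finite mixture of GPs, $\Err\convp0$ if and only if the components are mutually singular.
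\end{Coro}

\begin{Nota}
For $J=2$, the constants in Theorem 3.3 of \citet{CD16} are $L_S^1=2L_1$, $L_S^2=2L_2$ and $L_S^{12}=L_1+L_2$. Their statistic therefore separates the clusters precisely under B.2. They also need the leading eigenvalue gaps to exceed a threshold of larger order than $N^{-1/5}$, up to an index of larger order than $\log N$. Part (c) needs no condition on the eigenvalues, and holds for every $J$ and for non-Gaussian components.
\end{Nota}

Any $\gamma>0$ is allowed in \eqref{Rate}. The next result shows that no subpolynomial rate can replace it, even for two GPs with a known common covariance.

\begin{Theo}\label{Lower}
Let $0\le a_d=o(\log d)$, and define $\Sigma_0$ by $\Sigma_0e_j=j^{-2}e_j$. For every clustering procedure there is $\mu_0\in\Hil$ such that $\Prob_\pm=N(\pm\mu_0,\Sigma_0)$ have the following properties.
\begin{itemize}
\item[(a)] There are linear functions $q_d$ of the first $d$ coordinates with $\Prob_\pm[\,|q_d\mp1|>\eps\,]=o(e^{-a_d})$ for every $\eps>0$.
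\item[(b)] For samples from $(\Prob_++\Prob_-)/2$, $\liminf_N\Prob[\Err=0]=0$.
\end{itemize}
\end{Theo}

This establishes the sharpness of the rate. We do not claim that B.1 or B.2 is necessary for an individual mixture.

\subsection{Some Examples}

\noindent{\it Differences in mean or covariance.} Theorem~\ref{HF}(a) and inequality \eqref{Tail} give
\[
\Prob_h[\,|T_d-\Esp_hT_d|>\eps\,]\le2\exp\big(-c\sqrt{\eps\Delta_d}\big).
\]
Hence B.1 holds if $\Delta_d/\log^2d\to\infty$ for $V_d=\mathrm{span}(e_1,\ldots,e_d)$. The same is true for any other subspaces $V_d$, provided that $\|W_d^{-1}\|$ grows at most polynomially.

\medskip
\noindent{\it Difference only in location.} Let $\Sigma_1=\Sigma_2$ have eigenvalues $\nu_j$ and eigenfunctions $\psi_j$. In this basis $2\Delta_d^2=\sum_{j\le d}\langle\mu_2-\mu_1,\psi_j\rangle^2/\nu_j$. Divergence of this series is the condition of \citet{DH12} for perfect classification, and by Corollary~\ref{Gauss} it gives $\Err\convp0$. Here $T_d$ is affine, so \eqref{Tail} gives B.1 as soon as $\Delta_d/\log d\to\infty$ and $1/\nu_j$ grows at most polynomially.

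\medskip
\noindent{\it Difference only in scale.} If $J=2$, $\mu_1=\mu_2$ and $\Sigma_2=a\Sigma_1$ with $a\ne1$, then B.2 holds for every $\Sigma_1$.

\medskip
\noindent{\it Equal means and equal covariances.} Let $\Z=\sum_jj^{-1}\zeta_j\psi_j$ for an unknown orthonormal basis $\{\psi_j\}$. Let the $\zeta_j$ be independent and standardised, normal in one population and uniform in the other. Then $q_d=d^{-1}\sum_{j\le d}\zeta_j^4$ satisfies B.1 with $\gamma=1$ and limits $3$ and $9/5$.

\subsection{Implementation}

Once the degree and the labels are given, finding a certificate is a linear feasibility problem. On $\calB_0$ there are at most $\kappa_{n_0}^{n_0+2}=N^{o(1)}$ choices of order, degree and labels. Thus Step 2 solves $N^{o(1)}$ linear programs, each with at most $N^{1+o(1)}$ constraints and $N^{1/4+o(1)}$ unknowns. This is all that Theorem~\ref{Main}(c) requires. We make no claim of computational efficiency for Step 1. The constants were chosen to simplify the proofs, and the procedure has not been tested numerically.

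\appendix
\section*{Appendix: Proofs and Mathematical Details}

The letters $K$ and $c$ denote positive constants which may change from line to line. They may depend on the mixture and on other fixed quantities, but not on $d$, $n$ or $N$.

\section{Inequalities for log-concave distributions}

In finite dimensions, log-concavity is preserved by affine maps and by weak limits \citep{Bor74}.

Let $\nu$ be log-concave, and let $Q=\max_i|q_i|$ for finitely many polynomials $q_i$ of degree at most $k$. Then
\begin{equation}\label{Dil}
\nu[\,Q>(4t)^ka\,]\le\nu[\,Q>a\,]^t\qquad(a>0,\ t\ge1).
\end{equation}
On $\Rea^d$, this is the inequality of \citet{NSV03}; see Theorem 2 and Section 3.1 of \citet{Fra09} for norms of vector-valued polynomials. To pass to $\Hil$, compose $Q$ with the projection on the first $d$ coordinates. These functions converge pointwise to $Q$. For $a'>a$, Fatou's lemma gives $\nu[Q>(4t)^ka']\le\nu[Q\ge a']^t\le\nu[Q>a]^t$, and we let $a'\downarrow a$.

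Let $\|\cdot\|_p$ be the norm of $L^p(\nu)$. For one polynomial $q$, the right side of \eqref{Dil} is at most $\exp(-t\,\nu[|q|\le a])$. Integrating this bound gives \eqref{Small} below, and taking $a=2\|q\|_1$ in \eqref{Dil} gives \eqref{Tail} (see also \citealp{CW01}):
\begin{align}
\|q\|_p&\le C_{k,p}\;a\;\nu[\,|q|\le a\,]^{-k},\label{Small}\\
\nu[\,|q|>x\,]&\le2\exp\big(-c_k(x/\|q\|_1)^{1/k}\big).\label{Tail}
\end{align}
In particular, the norms $\|q\|_p$, $1\le p<\infty$, are equivalent with constants depending only on $k$ and $p$. Taking $q(z)=\|z\|^2$ shows that a log-concave process has moments of all orders.

Theorem 1.2 of \citet{Let26} states that, if $U$ is a log-concave vector in $\Rea^d$ with mean zero and identity covariance, then
\begin{equation}\label{Let}
\Var(U^TBU)\le8\|B\|_{HS}^2\quad\text{for every symmetric matrix }B .
\end{equation}
Let $X$ be log-concave with mean $w$ and covariance $S$. Since $\|X\|^2=\|w\|^2+2w^T(X-w)+\|X-w\|^2$,
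\begin{equation}\label{VarN}
\Var\|X\|^2\le8w^TSw+16\tr(S^2)\le16\,\|S\|\;\Esp\|X\|^2 .
\end{equation}

\section{Proof of Theorem \ref{Limit}}

The vector $X_d=d^{-1/2}A_d^{-1/2}(\Z-b)_d$ is log-concave. Its squared norm is $D_d:=D_d^{A_d}(\Z,b)$, with mean $M_d$. Its covariance has norm $s_d=\|\alpha_d\|_\infty/d$.

By \eqref{VarN}, $\Var D_d\le16s_dM_d$, which proves the `if' part of (a). By \eqref{Small}, $\Prob[D_d\le a]\le K(a/M_d)^{1/2}$. This proves the `if' part of (b), and Markov's inequality gives its converse.

Suppose that $D_d\convp L<\infty$. Applying \eqref{Small} to $D_d-L$, with $a$ arbitrarily small, gives $M_d\to L$. To show that $s_d\to0$, we use the midpoint argument of \citet{ABV98}. Assume that $s_d\ge s>0$ along a subsequence. Let $v$ be a unit vector with $\Var(v^TX_d)=s_d$, and let $t_1<t_2$ be the lower and upper quartiles of $v^TX_d$. Inequality \eqref{Small}, applied to $v^TX_d-(t_1+t_2)/2$ with $p=2$ and $a=(t_2-t_1)/2$, shows that $(t_2-t_1)^2\ge8\eps$ for some $\eps>0$ depending only on $s$.

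For large $d$ in the subsequence, $X_d$ lies in each of the compact sets
\[
\{\|x\|^2\le L+\eps,\ v^Tx\le t_1\},\qquad\{\|x\|^2\le L+\eps,\ v^Tx\ge t_2\}
\]
with probability at least $1/5$. By the parallelogram law, the midpoint of a point of the first set and a point of the second has squared norm at most $L-\eps$. Log-concavity gives $\Prob[D_d\le L-\eps]\ge1/5$, a contradiction. \qed

\section{Proof of Theorem \ref{HF}}

(a) Under $\Prob_1$ and $\Prob_2$, the vector $x$ has mean $\mp g_d/2$ and covariance $(I\mp B_d)/2$, respectively. This gives the two expectations. Moreover $\|B_d\|\le1$, and both covariances have norm at most one. With $y=x-\Esp_hx$, the random part of $\Delta_d^2T_d$ is $y^TB_dy+(g_d\mp B_dg_d)^Ty$. By \eqref{Let}, its standard deviation is at most $\sqrt8\,\|B_d\|_{HS}+2\|g_d\|\le\sqrt{12}\,\Delta_d$.

(b) Take $V_d=\mathrm{span}(e_1,\ldots,e_d)$. If $\Delta_d$ is unbounded, part (a) gives separation along a subsequence.

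Suppose next that $\langle\Sigma_1v,v\rangle/\langle\Sigma_2v,v\rangle$ is not bounded away from $0$ and $\infty$ over $v\ne0$. After rescaling, and possibly exchanging the indices, there are $v_m$ with $\langle\Sigma_1v_m,v_m\rangle\to0$ and $\langle\Sigma_2v_m,v_m\rangle\to\infty$. Then $q_m(z)=\langle z-\mu_1,v_m\rangle$ tends to zero in $\Prob_1$-probability. By \eqref{Small} with $p=2$, $|q_m|\to\infty$ in $\Prob_2$-probability.

In the remaining case, $\Delta_d$ is bounded and $\|B_d\|\le1-c$ for all $d$. Let $\beta_j$ be the eigenvalues of $B_d$, let $g_{dj}$ be the coordinates of $g_d$ in its eigenbasis, and put $r_j=(1-\beta_j)/(1+\beta_j)$. The Kullback--Leibler divergence between the projections of the two Gaussian distributions is
\[
\frac12\sum_{j\le d}\Big(r_j-1-\log r_j+\frac{2g_{dj}^2}{1+\beta_j}\Big)\le K\Delta_d^2 .
\]
Their likelihood ratios therefore form a uniformly integrable martingale, so $N(\mu_1,\Sigma_1)\ll N(\mu_2,\Sigma_2)$. The hypothesis excludes this case. \qed

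\section{Proof of Proposition \ref{Ident}}

The components are mutually singular, so there are disjoint Borel sets $F_h$ with $\Prob_h(F_h)=1$. Let $\Prob_{\Z}=\sum_{a\le r}\pi_a'\nu_a$, where $r\le J$, $\pi_a'>0$ and $\nu_a$ is log-concave. The restriction of $\nu_a$ to $F_h$ is bounded by a multiple of $\Prob_h$.

Suppose that $\nu_a$ gives positive mass to two sets $F_h$ and $F_l$. Take separating polynomials, say with $q_m\to0$ under $\Prob_h$ and $|q_m|\to\infty$ under $\Prob_l$. Apply \eqref{Dil} to $\nu_a$ and $q_m$ at level one, and let $m\to\infty$. This gives $\nu_a(F_l)\le(1-\nu_a(F_h))^t$ for all $t\ge1$, which is impossible.

Hence each $\nu_a$ is carried by a single $F_h$. Every $F_h$ must carry some $\nu_a$, and $r\le J$, so it carries exactly one. Restricting $\Prob_{\Z}$ to $F_h$ gives $\pi_a'\nu_a=\pi_h\Prob_h$. \qed

\section{Two lemmas on certificates}

In this section $\X_1,\ldots,\X_n$ is a sample from the mixture, with labels $Y_1,\ldots,Y_n$, and $n$ is large. The pair $(\Z,Y)$ is a further independent observation. Given a permutation $\sigma$ of $\{1,\ldots,J\}$, we call the rule $\Psi$ of a certificate on this block {\it $\sigma$-accurate} if
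\[
\max_h\Prob_h[\Psi\ne\sigma(h)]\le K_0\,n^{-6/5},\qquad K_0=(4/\min\nolimits_h\pi_h)^4 .
\]
The first lemma requires no separation assumption.

\begin{Lemm}\label{Sound}
With probability $1-O(n^{-1})$, the following statements hold for all certificates simultaneously. The order is at most $J$. If it equals $J$, the rule is $\sigma$-accurate for some $\sigma$. If it equals $J$ and the certificate fits the labels $\sigma(Y_i)$, the rule is $\sigma$-accurate for that same $\sigma$.
\end{Lemm}

\begin{proof}
Condition on the anchors. For fixed $k$ and $h$, consider the sets
\[
\Big\{(z,y):\ y=h,\ \max_{i\le\kappa_n}|q_i(z)|\le x\Big\},\qquad q_i\in\calQ_k,\ x\ge0 .
\]
Each is the intersection of $\{y=h\}$ with $2\kappa_n$ sets of the form $\{q\ge0\}$, $q\in\calQ_k$. The latter sets have Vapnik--Chervonenkis dimension at most $\dim\calQ_k\le1+(3m_k)^k\le n^{1/4+o(1)}$. The shatter coefficient of our class is thus at most $(n+1)^{2\kappa_n\dim\calQ_k}\le\exp(n^{1/4+o(1)})$.

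Put $\delta=n^{-3/10}$. There are at least $n/2$ fitting curves. By the Vapnik--Chervonenkis inequality \citep[Chapters 12 and 13]{DGL96}, the probability that the frequency of some set among them differs from its probability by more than $\delta$ is at most $8\exp(n^{1/4+o(1)}-n\delta^2/64)$. The sum over $k$ and $h$ is $O(n^{-1})$. We work outside this event.

Take a certificate of order $r$, and put $u_{ah}=\Prob_h[Q_a>\eps_k]$. If $Q_b\le\eps_k$ and $b\ne a$, then $Q_a\ge1-\eps_k$. So no fitting curve lies in $\{\eps_k<Q_a\le1/3\}$, and the $\Prob_h$-probability of this set is at most $2\delta/\pi_h$. On the other hand, \eqref{Dil} with $t=4$ gives
\begin{equation}\label{Boost}
\Prob_h[Q_a>1/3]\le u_{ah}^4 .
\end{equation}
Hence $u_{ah}(1-u_{ah})\le u_{ah}-u_{ah}^4\le2\delta/\pi_h$, and therefore
\[
\min(u_{ah},1-u_{ah})\le4\delta/\pi_h\quad\text{for all }a,h .
\]
For each $a$ there is an index $h(a)$ with $u_{a,h(a)}\le4\delta/\pi_{h(a)}$. Otherwise $\{Q_a\le\eps_k\}$ would contain at most $5J\delta n<n^{3/4}$ fitting curves. The sets $\{Q_a\le\eps_k\}$ are disjoint, so $a\mapsto h(a)$ is injective and $r\le J$. If $r=J$, let $\sigma$ be the inverse map and apply \eqref{Boost}.

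Finally, suppose that the certificate fits the labels $\sigma(Y_i)$. Then $\{y=h,\ Q_{\sigma(h)}>\eps_k\}$ has frequency zero. So $u_{\sigma(h),h}\le2\delta/\pi_h$, and \eqref{Boost} applies again.
\end{proof}

\begin{Lemm}\label{Exist}
If each pair satisfies B.1 or B.2, then the components are pairwise separated. Moreover, with probability $1-O(n^{-c})$ there is a certificate of order $J$ which fits the true labels.
\end{Lemm}

\begin{proof}
Fix $k\ge2$ bounding all the degrees in B.1, and put $m=m_k$. Fix a pair $h<l$, and let $\eps=\eps_k|L_l-L_h|$. We will find $\hat q\in\calQ_k$, determined by the anchors and the mixture, such that
\begin{equation}\label{Goal}
\Prob_i[\,|\hat q-L_i|>\eps\,]\le Kn^{-2},\qquad i=h,l,
\end{equation}
unless the anchors fall in an event of probability $O(n^{-c})$. This suffices. Indeed, set $q_{hl}=(\hat q-L_h)/(L_l-L_h)$ and $q_{lh}=1-q_{hl}$, and take a union bound over the pairs and the fitting curves. Each component has at least $n^{3/4}$ fitting curves, except with exponentially small probability.

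\medskip
\noindent{\it Condition B.1.} Separation is immediate. Apply \eqref{Dil} to $q_d-L_i$ with $a=(4t)^{-k}\eps/2$. By \eqref{Rate},
\begin{equation}\label{Super}
\Prob_i[\,|q_d-L_i|>\eps/2\,]=O(d^{-\gamma t})\quad\text{for every fixed }t\ge1 .
\end{equation}
If $v_{dj}=e_j$, then $\hat q=q_m$ satisfies \eqref{Goal}.

Otherwise, let $\Pi$ be the orthogonal projection on the span of $\X_1,\ldots,\X_m$. Put $\Gamma=\Esp[\Z\otimes\Z]$ and $\hat\Gamma=m^{-1}\sum_{j\le m}\X_j\otimes\X_j$. Since $\Esp\|\hat\Gamma-\Gamma\|_{HS}^2\le K/m$, we have $\|\hat\Gamma-\Gamma\|\le m^{-1/4}$ with probability $1-O(m^{-1/2})$. Fix anchors with this property. For a unit vector $v$, the vector $w=v-\Pi v$ satisfies $\hat\Gamma w=0$, so $\Esp\langle\Z,w\rangle^2\le m^{-1/4}$.

Let $\hat q=q_d\circ\Pi\in\calQ_k$, with $d=\lfloor m^{1/(16(A+k+1))}\rfloor$. Replacing the factors of each monomial one at a time, we get
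\[
|\hat q(z)-q_d(z)|\le Kd^{A+k}(1+\|z\|)^{k-1}\sum_{j\le d}|\langle z,v_{dj}-\Pi v_{dj}\rangle| .
\]
By the Cauchy--Schwarz inequality, $\Esp_i|\hat q-q_d|\le Kd^{A+k+1}m^{-1/8}\le Km^{-1/16}$. Now \eqref{Tail} and \eqref{Super} give \eqref{Goal}.

\medskip
\noindent{\it Condition B.2.} Let $d=\lfloor m^{1/8}\rfloor$ and $\tau=\sum_{j>d}\lambda_j$. Define
\[
\xi_j(z)=\frac{\langle z-\mu,\phi_j\rangle}{\sqrt{\lambda_j}},\qquad\eta=(1,\xi_1,\ldots,\xi_d)^T,\qquad R=\sum_{j>d}\sqrt{\lambda_j}\,\xi_j\phi_j .
\]
For $a=(a_0,\ldots,a_d)$, put $u(a)=a_0\mu+\sum_{1\le j\le d}a_j\sqrt{\lambda_j}\phi_j$. Then $z=u(\eta(z))+R(z)$. The statistic to be approximated is
\[
q=\frac1d\sum_{j\le d}\xi_j^2\quad\text{if }\tau\le d^2\lambda_d\ \text{(Case 1)},\qquad
q=\frac{\|R\|^2}{\tau}\quad\text{if }\tau>d^2\lambda_d\ \text{(Case 2)} .
\]

We first show that
\begin{equation}\label{Pop}
\Var_iq\le K/d\quad\text{and}\quad\Esp_iq\to L_i .
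\end{equation}
In both cases $q=\sum_jw_j\xi_j^2$, with $0\le w_j\le1/d$ and $\sum_jw_j=1$. The $\xi_j$ are orthonormal in $L^2(\Prob_{\Z})$, and $\pi_i\Prob_i\le\Prob_{\Z}$. So, under $\Prob_i$, every finite section of $(\sqrt{w_j}\,\xi_j)_j$ has covariance of norm at most $1/(\pi_id)$ and mean squared norm at most $1/\pi_i$. The variance bound follows from \eqref{VarN} and monotone convergence.

For the mean, put
\[
b_j=\Esp_i\xi_j^2=\langle\Sigma_i\phi_j,\phi_j\rangle/\lambda_j+\xi_j(\mu_i)^2\le1/\pi_i .
\]
Bessel's inequality for the indicator of $\{Y=i\}$ gives $\sum_j\xi_j(\mu_i)^2\le1/\pi_i$. So the averages $\bar b_p=p^{-1}\sum_{j\le p}b_j$ tend to $L_i$. In Case 1, $\Esp_iq=\bar b_d$. In Case 2, let $w_j'=\min(\lambda_j,\lambda_d)/\tau$. This sequence is nonincreasing, tends to zero, and is constant for $j\le d$. Also $\sum_j|w_j'-w_j|\le1/d$. By Tonelli's theorem,
\[
\sum_jw_j'b_j=\sum_{p\ge d}p\,(w_p'-w_{p+1}')\,\bar b_p .
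\]
The coefficients of the $\bar b_p$ are nonnegative and add up to $\sum_jw_j'=1+O(1/d)$. This proves \eqref{Pop}. The computation for $d^{-1}\sum_{j\le d}\xi_j^2$ did not use the size of $\tau$, so it also shows that $\Prob_h$ and $\Prob_l$ are separated.

Next we locate useful vectors in the span of the anchors. Let
\[
G=\frac1m\sum_{j\le m}\eta(\X_j)\eta(\X_j)^T,\qquad C=\frac1m\sum_{j\le m}R(\X_j)\,\eta(\X_j)^T ,
\]
where $C$ is an operator from $\Rea^{d+1}$ to $\Hil$. We have $\Esp G=I$ and $\Esp C=0$. The equivalence of moments, applied to each component, gives $\sup_j\Esp\xi_j^4\le K$. Hence
\[
\Esp\|G-I\|_{HS}^2\le Kd^2/m,\qquad\Esp\|C\|_{HS}^2\le Kd\tau/m .
\]
Thus $\|G-I\|\le1/2$ and $\|C\|^2\le\tau/d^4$ with probability $1-O(d^{-3})$. Fix anchors with these properties. The operator $H=CG^{-1}$ satisfies $\|H\|^2\le4\tau/d^4$, and its range is orthogonal to $\phi_1,\ldots,\phi_d$. For every $a\in\Rea^{d+1}$,
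\[
\frac1m\sum_{j\le m}\big(\eta(\X_j)^TG^{-1}a\big)\X_j=u(a)+Ha .
\]
So the space $U=\{u(a)+Ha:a\in\Rea^{d+1}\}$ lies in the span of $\X_1,\ldots,\X_m$.

In Case 1, let $H_0,\ldots,H_d$ be the columns of $H$. For $1\le j\le d$, put
\[
\hat\xi_j(z)=\lambda_j^{-1}\langle z-\mu,\sqrt{\lambda_j}\phi_j+H_j\rangle=\xi_j(z)+\lambda_j^{-1}\langle R(z),H_j\rangle .
\]
Then $\hat q=d^{-1}\sum_{j\le d}\hat\xi_j^2$ belongs to $\calQ_k$. The covariance of $R$ has norm at most $\lambda_d$, so
\[
\Esp(\hat\xi_j-\xi_j)^2\le\lambda_d\|H\|^2/\lambda_j^2\le4\tau/(d^4\lambda_d)\le4/d^2 .
\]
The Cauchy--Schwarz inequality gives $\Esp|\hat q-q|\le K/d$.

In Case 2, put $\hat q(z)=\dist(z,U)^2/\tau$. This belongs to $\calQ_k$, since $\dist(z,U)^2$ is $\|z\|^2$ minus the squared norm of the projection of $z$ on $U$. Let $\Pi'$ be the orthogonal projection on the sum of the ranges of $u$ and $H$. This space has dimension at most $2d+2$, and it contains both $U$ and $z-R(z)$. That gives the first inequality below, and the choice $a=\eta(z)$ gives the second:
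\[
\|R(z)\|-\|\Pi'R(z)\|\le\dist(z,U)\le\|R(z)\|+\|H\|\,\|\eta(z)\| .
\]
Now $\Esp\|\Pi'R\|^2\le(2d+2)\lambda_d\le4\tau/d$ and $\|H\|^2\,\Esp\|\eta\|^2\le8\tau/d^3$. Therefore $\Esp(\sqrt{\hat q}-\sqrt q)^2\le K/d$. Since $\Esp q=1$, we get $\Esp|\hat q-q|\le Kd^{-1/2}$.

In both cases, \eqref{Pop} yields $\Esp_i|\hat q-\Esp_iq|\le Kd^{-1/2}$, and $|\Esp_iq-L_i|\le\eps/2$ for large $n$. By \eqref{Tail}, the probability in \eqref{Goal} is at most $2\exp(-cd^{1/4})$. As $d$ grows like a power of $n$, \eqref{Goal} follows.
\end{proof}

\section{Proof of Theorem \ref{Main}}

\noindent{\it Analysis of Step 1.} Assume the hypotheses of (a). Let $N_h$ be the size of the $h$-th true cluster and $\hat\nu_h$ its empirical distribution. Given the labels, $\rho(\hat\nu_h,\Prob_h)$ has mean at most $N_h^{-1/2}$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $\exp(-2N_hx^2)$. By the Borel--Cantelli lemma, almost surely the true partition is admissible for all large $N$, and then $\hat J\le J$. Also, almost surely, the empirical distribution of the pairs $(\Z_i,Y_i)$ converges weakly to the distribution of $(\Z,Y)$. Fix a realisation with both properties.

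Let $\hat Y_i\in\{1,\ldots,\hat J\}$ be the labels from Step 1. The empirical distributions of the triples $(\Z_i,Y_i,\hat Y_i)$ on $\Hil\times\{1,\ldots,J\}^2$ are tight, because their first marginals converge. Every subsequence thus has a further subsequence along which $\hat J$ is constant and these distributions converge to that of a triple $(\Z,Y,Y')$.

If $\Prob[Y'=a]>0$, the conditional distribution $\nu_a$ of $\Z$ given $Y'=a$ is the weak limit of the empirical distributions of group $a$. Admissibility gives $\rho(\nu_a,\calL)=0$. So the first $d$ coordinates are log-concave under $\nu_a$ for every $d$. Any finite family of inner products is a pointwise limit of linear images of these coordinates, and hence $\nu_a\in\calL$.

Thus $\Prob_{\Z}=\sum_a\Prob[Y'=a]\,\nu_a$ is a representation with at most $\hat J\le J$ log-concave terms. By identifiability, $\hat J=J$ and, after renaming the groups, $(\Z,Y')$ has the same distribution as $(\Z,Y)$. By mutual singularity, $Y=f(\Z)$ almost surely for a Borel function $f$. Therefore $Y'=f(\Z)=Y$ almost surely, and the proportion of indices with $\hat Y_i\ne Y_i$ tends to zero along the subsequence. It follows that, almost surely, $\hat J=J$ eventually and the error proportion of Step 1 tends to zero.

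\medskip
\noindent{\it Analysis of Step 2.} We claim that, with probability tending to one, $r\le J$ and, if $r=J$, all the labels assigned by Step 2 are correct up to one permutation. This includes the labels assigned before a possible failure.

The conclusions of Lemma~\ref{Sound} hold on all of $\calB_0,\ldots,\calB_{s-1}$ with probability $1-O(n_0^{-1})$. Suppose that they hold. Then $r\le J$, and if $r=J$ the rule $\Psi_0$ is $\sigma$-accurate for a permutation $\sigma$ determined by $\calB_0$. Call a label wrong if it differs from $\sigma(Y_i)$.

If the first wrong label occurs in $\calB_t$ with $t\ge1$, then $\Psi_{t-1}$ is $\sigma$-accurate, by the choice of $\sigma$ or by the last assertion of Lemma~\ref{Sound}. The block $\calB_t$ and its true labels are independent of $(\Psi_{t-1},\sigma)$. So the probability that $\Psi_{t-1}$ exists, is $\sigma$-accurate and makes an error on $\calB_t$ is at most $2n_{t-1}\cdot K_0n_{t-1}^{-6/5}$. The sum over $t$ is $O(n_0^{-1/5})$.

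It remains to consider $\calB_0$. For each fixed permutation $\sigma'$, let $\Psi^{\sigma'}$ be the rule obtained from $\calB_1$ with the labels $\sigma'(Y_i)$, when it exists. It is independent of $\calB_0$ and its true labels. So the probability that it is $\sigma'$-accurate and disagrees with $\sigma'(Y_i)$ somewhere on $\calB_0$ is at most $n_0K_0n_1^{-6/5}$. If $\calB_1$ has no wrong label, then $\Psi_1=\Psi^\sigma$, and this rule is $\sigma$-accurate. A union bound over the $J!$ permutations proves the claim.

\medskip
\noindent{\it Proof of (a).} With probability tending to one, $\hat J=J$. The output is then either the partition of Step 1, or a partition from Step 2 with $r=J$. The two analyses give $\Err\convp0$.

\medskip
\noindent{\it Proof of (b).} Let $p_h(z)=\Prob[Y=h\mid\Z=z]$. Since two components are not mutually singular, $\beta=1-\Esp\max_hp_h(\Z)$ is positive. With probability tending to one, $\sum_i\max_hp_h(\Z_i)\le(1-3\beta/4)N$. Condition on such a sample and on any randomness used by the procedure. The labels are then independent.

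If $\Err\le\beta/2$, some partial matching of estimated groups with components labels at least $(1-\beta/2)N$ curves correctly. There are at most $(N+1)^J$ such matchings. By Hoeffding's inequality, the conditional probability of this event is at most $(N+1)^J\exp(-N\beta^2/8)\to0$.

\medskip
\noindent{\it Proof of (c).} By Lemma~\ref{Exist}, with probability $1-O(n_0^{-c})$ each of $\calB_0,\ldots,\calB_{s-1}$ has a certificate of order $J$ fitting its true labels. Renaming the indices gives one fitting any permutation of them. Together with the claim, this shows that, with probability tending to one, $r=J$, Step 2 does not fail, and it returns the true partition.

The components are pairwise separated, so they are mutually singular and, by Proposition~\ref{Ident}, the mixture is identifiable. Hence $\Prob[\hat J=J]\to1$, and the partition of Step 2 is the output with probability tending to one. \qed

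\section{Proof of Theorem \ref{Lower}}

We randomise the mean, as is usual in lower bounds for Gaussian mixtures (see, for instance, \citealp{Nda22}). Define
\[
b_d=\min\Big\{1,\ \sup_{j\ge d}\Big(\frac{1+a_j}{\log(j+1)}\Big)^{1/2}\Big\},\qquad\theta_j^2=\frac{b_j}{j},\qquad s_d=\sum_{j\le d}\theta_j^2 .
\]
Since $b_d\downarrow0$, we have $s_d=o(\log d)$. Since $s_d\ge b_d\log(d+1)$, we also have $s_d/(1+a_d)\to\infty$.

For a sequence of signs $\omega=(\omega_j)$, let $\mu_0=\sum_j\omega_j\theta_jj^{-1}e_j$. Under $\Prob_\pm$, the function $q_d(z)=s_d^{-1}\sum_{j\le d}\omega_j\theta_j\,j\langle z,e_j\rangle$ has distribution $N(\pm1,1/s_d)$. The probability in (a) is thus at most $2\exp(-\eps^2s_d/2)$, and (a) holds for every $\omega$.

Now let the $\omega_j$ be independent uniform signs, and code the labels as a vector $\mathbf Y\in\{-1,1\}^N$. The data are equivalent to the vectors
\[
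x_j=\big(j\langle\Z_i,e_j\rangle\big)_{i\le N}=\omega_j\theta_j\mathbf Y+\zeta_j,\qquad j\ge1,
\]
where the $\zeta_j$ are independent $N(0,I_N)$ vectors. Let $d=N^3$. Given $\mathbf Y$ and $(\omega_j,x_j)_{j\le d}$, the vectors $x_j$, $j>d$, are independent, with distributions $\frac12N(\theta_j\mathbf Y,I_N)+\frac12N(-\theta_j\mathbf Y,I_N)$. The $\chi^2$ divergence of their joint distribution from that of $(\zeta_j)_{j>d}$ is
\[
\prod_{j>d}\cosh(N\theta_j^2)-1\le\exp\Big(\frac{N^2}{2}\sum_{j>d}j^{-2}\Big)-1\le e^{1/(2N)}-1 .
\]
So replacing $x_j$ by $\zeta_j$ for all $j>d$ changes the probability of $\{\Err=0\}$ by $o(1)$.

In the modified experiment, condition on $\omega$. The curves are independent observations from a two-component mixture with Bayes error $\Phi(-\sqrt{s_d})=N^{-o(1)}$, where $\Phi$ is the standard normal distribution function. Given the curves, the labels are independent, and a partition is compatible with at most two label vectors. The probability of recovering the partition is therefore at most
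\[
2\big(1-\Phi(-\sqrt{s_d})\big)^N\to0 .
\]
Hence, in the original experiment, the average of $\Prob[\Err=0]$ over $\omega$ tends to zero. By Fatou's lemma, (b) holds for almost every $\omega$. \qed

\begin{thebibliography}{99}\small

\bibitem[Arias-de-Reyna et al.(1998)]{ABV98} Arias-de-Reyna, J., Ball, K. and Villa, R. (1998). Concentration of the distances in finite dimensional normed spaces. {\it Mathematika} 45, 245--252.

\bibitem[Bakshi and Kothari(2020)]{BK20} Bakshi, A. and Kothari, P. K. (2020). Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.

\bibitem[Berrendero et al.(2018)]{BCT18} Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. {\it J. Amer. Statist. Assoc.} 113, 1210--1218.

\bibitem[Boedihardjo and Xie(2026)]{BX26} Boedihardjo, M. T. and Xie, Y. (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.

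\bibitem[Borell(1974)]{Bor74} Borell, C. (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} 12, 239--252.

\bibitem[Carbery and Wright(2001)]{CW01} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\Rea^n$. {\it Math. Res. Lett.} 8, 233--248.

\bibitem[Chen and Zhang(2021)]{CZ21} Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

\bibitem[Cuesta-Albertos and Dutta(2016)]{CD16} Cuesta-Albertos, J. A. and Dutta, S. (2016). On perfect classification and clustering for Gaussian processes. arXiv:1602.04941. Theorem numbers refer to the revised version with this title.

\bibitem[Cuesta-Albertos and Dutta(2023)]{CD23} Cuesta-Albertos, J. A. and Dutta, S. (2023). On perfect clustering for Gaussian processes. {\it Transactions on Machine Learning Research}.

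\bibitem[Dai et al.(2017)]{DMY17} Dai, X., M\"uller, H.-G. and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. {\it Biometrika} 104, 545--560.

\bibitem[Davis et al.(2021)]{DDW21} Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

\bibitem[Delaigle and Hall(2012)]{DH12} Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. {\it J. R. Stat. Soc. B} 74, 267--286.

\bibitem[Delaigle et al.(2019)]{DHP19} Delaigle, A., Hall, P. and Pham, T. (2019). Clustering functional data into groups by using projections. {\it J. R. Stat. Soc. B} 81, 271--304.

\bibitem[Devroye et al.(1996)]{DGL96} Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Diakonikolas et al.(2020)]{DHKK20} Diakonikolas, I., Hopkins, S. B., Kane, D. and Karmalkar, S. (2020). Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417.

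\bibitem[Donoho(1988)]{Don88} Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.

\bibitem[Feldman(1958)]{Feldman} Feldman, J. (1958). Equivalence and perpendicularity of Gaussian processes. {\it Pacific J. Math.} 8, 699--708.

\bibitem[Fradelizi(2009)]{Fra09} Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. {\it Electron. J. Probab.} 14, 2068--2090. Numbering as in arXiv:0807.0080.

\bibitem[H\'ajek(1958)]{Hajek} H\'ajek, J. (1958). On a property of normal distributions of any stochastic process. {\it Czechoslovak Math. J.} 8, 610--618.

\bibitem[Huang and Gu(2025)]{HG25} Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

\bibitem[Kannan et al.(2008)]{KSV08} Kannan, R., Salmasian, H. and Vempala, S. (2008). The spectral method for general mixture models. {\it SIAM J. Comput.} 38, 1141--1156.

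\bibitem[Letwin(2026)]{Let26} Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

\bibitem[Nazarov et al.(2003)]{NSV03} Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. {\it St. Petersburg Math. J.} 14, 351--366.

\bibitem[Ndaoud(2022)]{Nda22} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. {\it Ann. Statist.} 50, 2096--2126.

\bibitem[Walther(2002)]{Wal02} Walther, G. (2002). Detecting the presence of mixing with multiscale maximum likelihood. {\it J. Amer. Statist. Assoc.} 97, 508--513.

\end{thebibliography}

\end{document}
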